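# A Sharp Threshold for Local Convergence of Blockwise Quadratic Inference Function Algorithms for Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric models for repeated measurements can be fitted by alternating between the spline coefficients and the regression coefficients. If each update calls a quadratic inference function routine that sees only its own block, the two updates minimize different criteria. We study when such an algorithm converges locally and what it converges to. Let $c$ be the largest canonical correlation between the blocks, and let $\kappa\ge1$ be the factor by which the basis matrices miss the inverse of the true correlation matrix. We prove that the linearized population iteration converges, in any dimension, if $(1-c)/(1+c)>(\kappa-1)^2/\{8(\kappa+1)\}$. Among two-block linear models, this threshold is sharp for every constant correlation matrix and every set of at least two basis matrices. Beyond it, the algorithm can diverge, or converge to an estimator arbitrarily less efficient than working independence. For partially linear single-index models with B-splines, identity link, constant correlation and an index of full support, both failures occur for some covariate distribution exactly when the working structure is misspecified. For a fixed number of parameters and a correctly specified mean, the results carry over to the sample algorithm, and a simple residualization restores local convergence.

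*Keywords:* Backfitting; Generalized method of moments; Longitudinal data; Single-index model; Working correlation.

## 1. Introduction

Cohort studies record a disease outcome at several examinations, together with many phenotype and genotype variables. An analysis must allow for nonlinear effects and for a within-subject correlation whose form is seldom known. The quadratic inference function (QIF) of Qu et al. [15] is well suited to this task. It combines the estimating equations generated by several basis matrices through the generalized method of moments [8]. Its minimizer is asymptotically at least as efficient as the corresponding generalized estimating equation estimator [11], whether or not the working structure is correct. Bai et al. [1], Lai et al. [10] and Ma et al. [12] extended the method to single-index models, and Wang et al. [19] extended it to additive models.

Our motivation comes from Green et al. [7], who study generalized partially linear single-index models with very many genetic covariates. Their theory concerns the joint minimizer of a penalized QIF. Their computation alternates between the spline coefficients and the remaining coefficients, and is based on the linear QIF method of [15] and the linear penalized QIF method of Cho and Qu [4]. Such routines build their scores and weight matrix from the covariates passed to them. The two steps then minimize different functions, and neither is the joint criterion. We ask whether this algorithm keeps the robustness to a misspecified correlation that motivates the QIF.

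The displayed steps in [7] do not say which scores each step retains, and we have not examined the authors' code. Our framework covers every choice in which a step keeps at least its own scores. If both steps use all the scores, local convergence always holds.

For backfitting with a common least squares criterion, the convergence factor is the squared canonical correlation between the blocks; see Buja et al. [3]. Pastorello et al. [13], Dominitz and Sherman [5] and Song et al. [16] analyze iterative estimators under the condition that the population map is a contraction. Our Theorem 1 belongs to that line of work. Hu et al. [9] show that kernel backfitting can be less efficient than profiling for clustered data, and Van Keilegom and Carroll [18] give conditions under which the two agree. To our knowledge, no earlier work determines when the contraction condition holds for overidentified blocks with separate weight matrices.

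Our main result is a threshold for this condition in terms of two numbers, the collinearity of the blocks and the misspecification of the working structure. The threshold does not depend on the number of knots, covariates or time points. We show that it is sharp among two-block linear models, for each constant correlation matrix and each set of at least two basis matrices. We also show that, with B-splines and the identity link, any constant misspecified correlation leads to divergence for some covariate distribution. Finally, we give a modification that converges locally and needs only block-sized weight matrices. All convergence statements are local, and the statements about the sample algorithm keep the dimension fixed.

## 2. Blockwise Quadratic Inference Functions

### 2.1. Model

Subject $i=1,\dots,n$ has a response $Y_i\in\mathbb R^T$ and covariates $X_{it}\in\mathbb R^p$, $Z_{it}\in\mathbb R^q$, with

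$$
E(Y_{it}\mid X_i,Z_i)=\mu\{G(X_{it}^{\mathrm T}\beta_0)^{\mathrm T}\theta_0+Z_{it}^{\mathrm T}\gamma_0\},\qquad t=1,\dots,T. \tag{1}
$$

Here $\mu$ is the inverse link, $G$ is a B-spline basis, and $\|\beta_0\|=1$ with positive first component. As in Yu and Ruppert [20], the knots are fixed and the first component of $\beta$ is eliminated.

The two blocks are $\alpha_1=\theta$ and $\alpha_2=\zeta=(\beta^{(-1)},\gamma)$. Write $h_i(\alpha)\in\mathbb R^T$ for the linear predictor, $V_{ij}=\partial h_i/\partial\alpha_j^{\mathrm T}$, and $A_i=\operatorname{diag}\dot\mu(h_i)$. Theorems 1, 2 and 5 apply to any mean of the form $\mu\{h_i(\theta,\zeta)\}$. We call it a *two-block linear model* when $\mu$ is the identity and $h_i$ is linear.

### 2.2. Quadratic Inference Functions and the Algorithm

Let $M_1=I,M_2,\dots,M_m$ be linearly independent symmetric basis matrices with span $\mathfrak M$. The *own scores* of block $j$ are

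$$
V_{ij}^{\mathrm T}A_i^{1/2}M_\ell A_i^{-1/2}\{Y_i-\mu(h_i)\},\qquad \ell=1,\dots,m.
$$

Let $g_{ij}(\alpha)$ stack these scores, possibly with further scores of the same form built from the other block or from inactive covariates. Put

$$
Q_{nj}=\bar g_j^{\mathrm T}W_{nj}^{-1}\bar g_j,\qquad \bar g_j=\frac1n\sum_i g_{ij},\qquad W_{nj}=\frac1n\sum_i g_{ij}g_{ij}^{\mathrm T}.
$$

One sweep of the algorithm consists of two steps.

**Step 1:** Given $\zeta^{(k)}$, let $\theta^{(k+1)}$ minimize $Q_{n1}(\theta,\zeta^{(k)})$.

**Step 2:** Given $\theta^{(k+1)}$, let $\zeta^{(k+1)}$ minimize $Q_{n2}(\theta^{(k+1)},\zeta)$.

Both minimizations are local, over small fixed balls around the true values. In Step 2 one may first linearize $h_i$ in $\zeta$ at $\zeta^{(k)}$, as in [7]. The penalty is discussed in Section 5.2.

## 3. The Population Iteration

We drop the subscript $i$ and evaluate everything at $\alpha_0$. Write the conditional covariance of $Y$ as $A^{1/2}RA^{1/2}$, and set

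$$
e=R^{-1/2}A^{-1/2}\{Y-\mu(h)\},\qquad D_j=R^{-1/2}A^{1/2}V_j,\qquad \mathfrak N=R^{1/2}\mathfrak M R^{1/2}.
$$

Let $\mathcal H$ be the space of square integrable $\mathbb R^T$-valued functions of the covariates, with $\langle u,v\rangle=E(u^{\mathrm T}v)$. Each score equals $f^{\mathrm T}e$ for some $f\in\mathcal H$, which we call its *instrument*.

Let $\mathcal V_j$ be the span of the columns of $D_j$, and let $\mathcal S_j$ be the span of the instruments used in Step $j$. The own scores ensure that

$$
Nv\in\mathcal S_j\qquad\text{for all }N\in\mathfrak N,\ v\in\mathcal V_j. \tag{2}
$$

Let $\Pi_j$ be the orthogonal projection onto $\mathcal S_j$, and define

$$
B_j=\Pi_jD_j,\qquad J_{jk}=E(B_j^{\mathrm T}D_k),\qquad \Omega_{jk}=E(B_j^{\mathrm T}B_k),\qquad L=J_{22}^{-1}J_{21}J_{11}^{-1}J_{12}.
$$

The matrix $L$ is the linearized population sweep. We write $\rho$ for its spectral radius.

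Three covariance matrices will be compared. With $D=(D_1,D_2)$ and $\Pi$ the projection onto $\mathcal S_1+\mathcal S_2$, they are

$$
\Sigma=J^{-1}\Omega J^{-\mathrm T},\qquad \Sigma_Q=\{E(D^{\mathrm T}\Pi D)\}^{-1},\qquad \Sigma_*=\{E(D^{\mathrm T}D)\}^{-1}.
$$

The second is the usual covariance formula for the joint QIF. The third belongs to estimating equations that use the true correlation.

The *collinearity* of the blocks and the *misspecification* of the working structure are

$$
\begin{aligned}
c&=\max\{\langle v_1,v_2\rangle: v_j\in\mathcal V_j,\ \|v_j\|=1\},\\
\kappa&=\min\{k: R^{-1}\preceq M\preceq kR^{-1}\text{ a.s. for some }M\in\mathfrak M\}.
\end{aligned}
$$

Thus $\kappa=1$ means that the working structure is correct. We also use the Kantorovich constant $K=(1+\kappa)^2/(4\kappa)$, familiar from the efficiency of least squares [2].

Two cases are immediate. If $\kappa=1$, then $B_j=D_j$, so $\rho=c^2$ and $\Sigma=\Sigma_*$. If $\mathcal S_1=\mathcal S_2$, then $J$ is symmetric positive definite, so $\rho<1$ and $\Sigma=\Sigma_Q$.

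## 4. Asymptotic Properties

We use the following assumptions.

(A1) The subjects are i.i.d. with bounded covariates, the mean model is correct, $\alpha_0$ is an interior point, and $E(D^{\mathrm T}D)$ is finite and nonsingular.

(A2) The matrix $R$, which may depend on the covariates, has eigenvalues bounded away from $0$ and $\infty$.

(A3) The function $\mu$ is three times continuously differentiable with $\dot\mu>0$. Near $\alpha_0$, the predictor $h$ and its first two derivatives in $\alpha$ are bounded and Lipschitz, uniformly in the covariates. The same holds for any further columns used to build scores and their first derivatives.

(A4) After deleting scores that are linear combinations of the others identically in the parameters, the covariance matrix of $g_{ij}(\alpha_0)$ is nonsingular for $j=1,2$.

Cubic splines with simple knots satisfy the condition on $h$ in (A3).

**Theorem 1.** *(Local behavior of the sample algorithm.) Assume (A1)–(A4), with all dimensions fixed.*

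*(i) Suppose $\rho<1$, and let $0<\epsilon<1-\rho$. There is a neighborhood $\mathcal B$ of $\zeta_0$ such that, with probability tending to one, the iterates from every start in $\mathcal B$ converge to the same limit $\hat\alpha$, with error $O\{(\rho+\epsilon)^k\}$. Moreover,*

$$
\sqrt n(\hat\alpha-\alpha_0)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma\succeq\Sigma_Q .
$$

*(ii) Suppose $\rho>1$. There is a neighborhood $\mathcal B$ of $\zeta_0$ such that, with probability tending to one, the iterates leave $\mathcal B$ from Lebesgue-almost every start in $\mathcal B$.*

It remains to decide whether $\rho<1$. For $0\le c<1$, define

$$
\Lambda=\Big(1+\kappa\,\frac{1+c}{1-c}\Big)^{1/2},\qquad r(c,\kappa)=1-\frac{1-c}{4\kappa}\{3\kappa+1-(\kappa-1)\Lambda\}.
$$

Squaring shows that $r(c,\kappa)<1$ if and only if

$$
\boxed{\ \frac{1-c}{1+c}>\frac{(\kappa-1)^2}{8(\kappa+1)}\ } \tag{3}
$$

**Theorem 2.** *(Convergence threshold.) Under (A1), (A2) and (3), with $r=r(c,\kappa)$,*

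$$
\rho\le r^2<1,\qquad \Sigma\preceq\frac{4K^2}{(1-r^2)^2}\,\Sigma_* .
$$

The next theorem shows that the threshold is sharp separately for each true correlation matrix and each working structure.

**Theorem 3.** *(Sharpness.) Fix basis matrices with $m\ge2$ and a constant correlation matrix $R$ with $\kappa>1$. Suppose each step uses only its own scores. Let $c_0\in[0,1)$ and $\epsilon>0$.*

*(i) If $r(c_0,\kappa)\ge1/2$, there is a two-block linear model with three covariates per block, satisfying (A1)–(A4), for which $|c-c_0|<\epsilon$ and $|\rho-r(c_0,\kappa)^2|<\epsilon$.*

*(ii) If $r(c_0,\kappa)>1$, there is also such a model with $|c-c_0|<\epsilon$ and $\rho<1$, in which some linear combination of $\hat\zeta$ has asymptotic variance more than $1/\epsilon$ times its variance under working independence.*

So the same threshold separates guaranteed convergence from possible divergence, and bounded efficiency loss from unbounded loss. Table 1 lists some values. If $\kappa>5+4\sqrt2$, divergence is possible with arbitrarily small collinearity.

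*Table 1: Condition (3) holds when $c$ is below the tabulated value.*

| $\kappa$ | 1 | 1.5 | 2 | 3 | 5 | 8 | $5+4\sqrt2\approx10.66$ |
|---|---|---|---|---|---|---|---|
| critical $c$ | 1 | 0.975 | 0.920 | 0.778 | 0.500 | 0.190 | 0 |

The designs in Theorem 3 do not use B-splines, and we do not claim that the constant in (3) is sharp for a prescribed B-spline basis. The following result shows that both failures nevertheless occur with such a basis, under arbitrarily small misspecification.

**Theorem 4.** *(Spline models.) Consider model (1) with identity link, any $p\ge1$, constant $R$ and $m\ge2$, where each step uses only its own scores. Fix a B-spline basis on $[0,1]$ of degree at least three with simple knots, continued polynomially outside $[0,1]$. Fix any law with support $[0,1]^T$ for the index vector $(X_t^{\mathrm T}\beta_0)_{t\le T}$.*

*(i) If $R^{-1}\in\mathfrak M$, then $\rho=c^2<1$ and $\Sigma=\Sigma_*$ for every model satisfying (A1).*

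*(ii) If $R^{-1}\notin\mathfrak M$, there is a model with this basis, this index law and $q=3$, satisfying (A1)–(A4), for which $\rho>1$. There are also such models with $\rho<1$ in which the asymptotic variance of a linear combination of $\hat\gamma$ exceeds its variance under working independence by an arbitrarily large factor.*

In the divergent designs of Theorems 3 and 4, $L$ has a real eigenvalue greater than one. Damping the sweep therefore does not restore convergence.

## 5. A Convergent Algorithm and Its Implementation

### 5.1. Algorithm

One remedy is to use all the scores in both steps. A remedy that keeps the small weight matrices is to residualize the second block. This is a linearized form of profiling, an idea used for the QIF by Ma et al. [12].

Let $P=J_{11}^{-1}J_{12}$, and let $\hat P$ be a consistent estimator, held fixed during the iteration. Its sample analogue at a consistent pilot estimate requires inverting only matrices from Step 1. Run the algorithm in the coordinates $(\theta+\hat P\zeta,\zeta)$. Step 2 then uses the scores of the columns $V_{i2}-V_{i1}\hat P$.

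**Theorem 5.** *(Residualized algorithm.) Assume (A1)–(A4) with fixed dimensions, and suppose the scores of $V_2-V_1P$ have a nonsingular covariance matrix. For all values of $c<1$ and $\kappa$, the residualized algorithm satisfies Theorem 1(i) with $\rho=0$. The asymptotic covariance of $\hat\zeta$ is at most $K^2(\Sigma_*)_{\zeta\zeta}$.*

### 5.2. Practical Considerations

*Penalization.* Suppose screening leaves a fixed number of covariates that includes the active ones. Let Step 2 carry a SCAD penalty [6] with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Within distance $o(\lambda_n)$ of $\alpha_0$, the penalty is flat in the active coordinates, and the gradient of $Q_{n2}$ is $o_p(\lambda_n)$. The unpenalized step on the true support is then a local minimizer of the penalized step. Theorems 1 and 2 describe this step, with the scores of the inactive covariates included in $\mathcal S_2$.

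*Diagnostics.* The matrices $L$ and $\Sigma$ are consistently estimated by their sample analogues. Standard errors for the blockwise estimator should be based on $\Sigma$, since $\Sigma_Q$ can be too small.

*Size of $\kappa$.* Take the exchangeable basis $\{I,\mathbf 1\mathbf 1^{\mathrm T}\}$ and a true AR(1) correlation with parameter $\varrho>0$. Then $\kappa\to\{(1+\varrho)/(1-\varrho)\}^2$ as $T\to\infty$. The upper bound follows by taking $M\propto I$. The lower bound follows by restricting to $\mathbf 1^\perp$ and using eigenvalue interlacing. The limit exceeds $5+4\sqrt2$ when $\varrho\ge0.54$.

## 6. An Example with a Time Trend

Divergence does not require an elaborate design. Take the identity link, the exchangeable basis, a constant $R$, and a single index covariate that does not change over time, such as a genetic risk score. Let the only linear covariate be the examination date, $Z=z_0\mathbf 1+\tau$, where $\mathbf 1^{\mathrm T}\tau=0$, $\tau\neq0$ and $z_0\ne0$.

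Step 1 uses only subject totals, so an error $\delta$ in $\gamma$ shifts the fitted spline by $-z_0\delta$. Step 2 uses the residual contrasts along $\mathbf 1$ and $\tau$, whose covariance matrix is $C=(\mathbf 1,\tau)^{\mathrm T}R(\mathbf 1,\tau)$. With $d=(Tz_0,\|\tau\|^2)^{\mathrm T}$ and $d_0=(Tz_0,0)^{\mathrm T}$, we obtain

$$
L=\frac{d^{\mathrm T}C^{-1}d_0}{d^{\mathrm T}C^{-1}d},\qquad\text{so}\qquad L>1\iff Tz_0\,\mathbf 1^{\mathrm T}R\tau>\|\tau\|^2\,\mathbf 1^{\mathrm T}R\mathbf 1 .
$$

Suppose the examinations take place in study years $0,2,3$, and the correlation halves with each year of separation. Then $\|\tau\|^2=14/3$, $\mathbf 1^{\mathrm T}R\mathbf 1=19/4$ and $\mathbf 1^{\mathrm T}R\tau=11/24$. Hence $L>1$ exactly when $z_0>532/33\approx16.1$. The algorithm is locally divergent if time is recorded as the calendar year. The joint QIF estimator of $\gamma$ does not depend on the origin of time at all.

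## 7. Conclusion

Solving each block by its own QIF does not preserve the robustness of the joint QIF. Condition (3) guarantees local convergence and a bounded loss of efficiency, and among two-block linear models neither guarantee extends past that threshold. These are worst-case statements, and many designs beyond the threshold converge. Residualizing the parametric block gives local convergence without any restriction on $c$ and $\kappa$. The bounds in Theorem 2 hold for any number of knots and covariates, but we have not extended the sample-level Theorem 1 to diverging dimensions.

## 8. Technical Proofs

Section 8.1 treats the sample algorithm, and Section 8.2 proves the threshold. Sections 8.3 and 8.4 construct the unfavorable designs, and Section 8.5 treats the residualized algorithm.

Throughout, $N\in\mathfrak N$ satisfies $I\preceq N\preceq\kappa I$. By (2), $\langle\Pi_jv,Nv\rangle=\langle v,Nv\rangle>0$ for nonzero $v\in\mathcal V_j$. Hence $J_{jj}=\Omega_{jj}$ is positive definite.

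Let $\mathcal A_j=\Pi_j\mathcal V_j$, and let $E_j$ be the oblique projection onto $\mathcal V_j$ along $\mathcal A_j^\perp$. Let $P_{\mathcal A}$ be the orthogonal projection onto $\mathcal A_1+\mathcal A_2$. Then

$$
E_2E_1D_2=D_2L,\qquad \det J=\det J_{11}\det J_{22}\det(I-L). \tag{4}
$$

When $J$ is nonsingular, so is $\Omega$, and

$$
u^{\mathrm T}\Sigma^{-1}u=u^{\mathrm T}J^{\mathrm T}\Omega^{-1}Ju=\|P_{\mathcal A}Du\|^2. \tag{5}
$$

### 8.1. Proof of the Local Behavior of the Sample Algorithm

Let the columns of $F_j$ be the retained instruments of Step $j$. Put $W_j=E(F_j^{\mathrm T}F_j)$ and $\Gamma_{jk}=E(F_j^{\mathrm T}D_k)$. The mean derivative of $g_{ij}$ in $\alpha_k$ at $\alpha_0$ is $-\Gamma_{jk}$, and $B_j=F_jW_j^{-1}\Gamma_{jj}$.

Differentiation gives $\frac12\nabla_jQ_{nj}=\Psi_{nj}\bar g_j$. The row of $\Psi_{nj}$ for a coordinate $u$ of $\alpha_j$ is

$$
(\partial_u\bar g_j)^{\mathrm T}W_{nj}^{-1}-\tfrac12\bar g_j^{\mathrm T}W_{nj}^{-1}(\partial_uW_{nj})W_{nj}^{-1}.
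$$

By (A3), the scores and their first derivatives are bounded and Lipschitz with constants $C(1+\|Y_i\|)$. By (A4) and the law of large numbers, $\Psi_{nj}$ is Lipschitz near $\alpha_0$ with a fixed constant, with probability tending to one. Also $\Psi_{nj}(\alpha_0)\to-\Gamma_{jj}^{\mathrm T}W_j^{-1}$ in probability, and $\bar g_j(\alpha_0)=O_p(n^{-1/2})$. Therefore

$$
\tfrac12\nabla_jQ_{nj}(\alpha)=\sum_kJ_{jk}(\alpha_k-\alpha_{0k})-\frac1n\sum_iB_{ij}^{\mathrm T}e_i+\Delta_{nj}(\alpha). \tag{6}
$$

Here $\Delta_{nj}(\alpha_0)=o_p(n^{-1/2})$. On the ball of radius $\delta$ around $\alpha_0$, the Lipschitz constant of $\Delta_{nj}$ is at most $C\delta+o_p(1)$, uniformly in small $\delta$.

If Step 2 is linearized, regard the linearization point as a further argument. The derivative of the linearized predictor in that argument vanishes at the truth. So (6) still holds, with the further argument entering only through $\Delta_{n2}$.

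For small $\delta$, (6) shows that $Q_{nj}$ is strongly convex in $\alpha_j$. It has an interior minimizer when the other arguments lie in a proportionally smaller ball. Solving the two steps in turn gives the sweep map

$$
\Phi_n(\zeta)=\zeta_0+L(\zeta-\zeta_0)+\Delta_n(\zeta),
$$

where $\Delta_n(\zeta_0)=O_p(n^{-1/2})$ and $\Delta_n$ has Lipschitz constant at most $C\delta+o_p(1)$.

Suppose $\rho<1$. Choose a norm in which $\|L\|<\rho+\epsilon/2$, and take $\delta$ small. With probability tending to one, $\Phi_n$ maps a fixed ball into itself and contracts by the factor $\rho+\epsilon$. Its fixed point makes both gradients in (6) vanish, and $J$ is nonsingular by (4). For small $\delta$, this gives $\hat\alpha-\alpha_0=O_p(n^{-1/2})$, and then $\Delta_{nj}(\hat\alpha)=o_p(n^{-1/2})$. The central limit theorem yields the limit $N(0,\Sigma)$. Since $\mathcal A_1+\mathcal A_2\subset\mathcal S_1+\mathcal S_2$, (5) gives $\Sigma\succeq\Sigma_Q$.

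Suppose $\rho>1$. Split the parameter space into $L$-invariant subspaces $\mathcal U\oplus\mathcal C$, where $\mathcal U$ belongs to the eigenvalues of modulus $\rho$. In suitable norms, $\|Lu\|\ge\rho_1\|u\|$ on $\mathcal U$ and $\|Lw\|\le\rho_2\|w\|$ on $\mathcal C$, with $\rho_1>\max(1,\rho_2)$.

Take $\delta$ small, and write the difference of two iterates as $u+w$. The inequality $\|u\|\ge\|w\|$ is preserved by a sweep, and under it $\|u\|$ grows by a fixed factor greater than one. So two starts that differ by a nonzero element of $\mathcal U$ cannot both remain in a small closed ball $\mathcal B$. The set of starts that remain is closed and meets each translate of $\mathcal U$ at most once. It is a null set by Fubini's theorem. ∎

### 8.2. Proof of the Convergence Threshold

We complexify $\mathcal H$, taking the inner product linear in its second argument. The bound $|\langle v_1,v_2\rangle|\le c$ remains valid for complex unit vectors $v_j\in\mathcal V_j$. For such vectors, put

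$$
\hat a_j=\frac{\Pi_jv_j}{\|\Pi_jv_j\|^2}\in\mathcal A_j,\qquad \nu_1=\langle\hat a_1,v_2\rangle,\qquad \nu_2=\langle\hat a_2,v_1\rangle .
$$

Note that $\langle\hat a_j,v_j\rangle=1$. Lemmas 1 and 2 below show that $\|\hat a_j\|^2\le K$ and $|\nu_1\nu_2|\le r^2$.

Let $\lambda\ne0$ be an eigenvalue of $L$. By (4), there is a unit vector $v_2\in\mathcal V_2$ with $E_2E_1v_2=\lambda v_2$. Let $v_1$ be the unit vector in the direction of $E_1v_2$. Since $v_2-E_1v_2\perp\hat a_1$, we have $E_1v_2=\nu_1v_1$. Now $E_2v_1$ is a multiple of $v_2$, and the same argument gives $E_2v_1=\nu_2v_2$. Hence $|\lambda|=|\nu_1\nu_2|\le r^2$.

For the variance bound, write a real $x\in\mathcal V_1+\mathcal V_2$ as a combination of real unit vectors $v_j\in\mathcal V_j$. Comparing coefficients shows that

$$
(1-\nu_1\nu_2)x=\langle\hat a_1,x\rangle(v_1-\nu_2v_2)+\langle\hat a_2,x\rangle(v_2-\nu_1v_1).
$$

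Let $w$ be the component of $v_2$ orthogonal to $v_1$. Then

$$
\|v_2-\nu_1v_1\|^2=\|w\|^2+\langle\hat a_1-v_1,w\rangle^2\le\|\hat a_1\|^2\le K.
$$

Likewise $\|v_1-\nu_2v_2\|^2\le K$. Also $|\langle\hat a_j,x\rangle|\le K^{1/2}\|P_{\mathcal A}x\|$. It follows that $(1-r^2)\|x\|\le2K\|P_{\mathcal A}x\|$, and (5) completes the proof. ∎

The first lemma places the normalized instrument on a sphere that does not depend on $\mathcal S_j$. It is a version of the hypercircle argument of Prager and Synge [14].

**Lemma 1.** *Let $v\in\mathcal V_j$ be a unit vector, and put $\hat a=\Pi_jv/\|\Pi_jv\|^2$, $k=\langle v,Nv\rangle$ and $\tilde v=Nv/k$. Then*

$$
\hat a=\tfrac12(v+\tilde v)+w,\qquad w\perp v,\qquad \|w\|=\tfrac12\|\tilde v-v\|. \tag{7}
$$

*Moreover, $\|\tilde v-v\|^2\le(k-1)(\kappa-k)/k^2$ and $\|\hat a\|^2\le K$.*

**Proof of Lemma 1.** We have $\langle\hat a,v\rangle=\langle\tilde v,v\rangle=1$. Since $\tilde v\in\mathcal S_j$,

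$$
\langle\hat a,\tilde v\rangle=\langle v,\tilde v\rangle/\|\Pi_jv\|^2=\|\hat a\|^2.
$$

Hence $\langle\hat a-v,\hat a-\tilde v\rangle=0$, which gives (7).

From $(N-I)(\kappa I-N)\succeq0$ we get $\|Nv\|^2\le(\kappa+1)k-\kappa$. This is the stated bound on $\|\tilde v-v\|^2=\|Nv\|^2/k^2-1$. Its maximum over $k\in[1,\kappa]$ is $K-1$. Finally, $\|\hat a\|^2=1+\|\hat a-v\|^2\le1+\|\tilde v-v\|^2\le K$. ∎

**Lemma 2.** *Under (3), $|\nu_1\nu_2|\le r(c,\kappa)^2$ for all unit vectors $v_j\in\mathcal V_j$.*

**Proof of Lemma 2.** Let $\omega=|\langle v_1,v_2\rangle|\le c$ and $\sigma=(1-\omega^2)^{1/2}$. Condition (3) also holds with $\omega$ in place of $c$. Write $k_j=\langle v_j,Nv_j\rangle=1+s_j^2$ with $s_j\ge0$, and define

$$
b(s)=\omega(2+s^2)+\sigma s(\kappa-1-s^2)^{1/2},\qquad 0\le s\le(\kappa-1)^{1/2}.
$$

Since $N-I\succeq0$, the Cauchy–Schwarz inequality gives $|\langle Nv_1,v_2\rangle|\le\omega+s_1s_2$. In (7), the vector $w$ is orthogonal to $v_j$, so its inner product with the other unit vector is at most $\sigma\|w\|$ in modulus. Therefore

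$$
|\nu_j|\le\frac{b(s_j)+s_1s_2}{2k_j},\qquad j=1,2. \tag{8}
$$

We claim that $b(s)/s$ is nonincreasing. Its derivative is

$$
\omega(1-2/s^2)-\sigma s(\kappa-1-s^2)^{-1/2},
$$

which is nonpositive if $s^2\le2$. If $s^2>2$, then $\kappa>3$. Condition (3) then forces $\omega<7/9$ and $\kappa<11$, and in particular $\sigma^2\ge(32/49)\omega^2$. With $x=1/s^2$, the inequality of arithmetic and geometric means gives

$$
(1-2x)^2\{(\kappa-1)x-1\}\le(1-2x)^2(10x-1)\le\frac{256}{675}<\frac{32}{49}.
$$

So the derivative is nonpositive in this case too.

Write $b_j=b(s_j)$. The claim implies

$$
(b_1+s_1s_2)(b_2+s_1s_2)-(b_1+s_1^2)(b_2+s_2^2)=(s_1-s_2)(b_1s_2-b_2s_1)\le0 .
$$

Together with (8), this yields $|\nu_1\nu_2|\le f(s_1)f(s_2)$, where $f(s)=\{b(s)+s^2\}/\{2(1+s^2)\}$.

To maximize $f$, substitute

$$
\frac1{1+s^2}=\frac{\kappa+1}{2\kappa}-\frac{\kappa-1}{2\kappa}\cos\psi,\qquad 0\le\psi\le\pi .
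$$

Then

$$
f=1-\frac{(3\kappa+1)(1-\omega)}{4\kappa}+\frac{\kappa-1}{4\kappa}\big\{(1-\omega)\cos\psi+\sigma\sqrt\kappa\,\sin\psi\big\}. \tag{9}
$$

The maximum of the term in braces is $\{(1-\omega)^2+\kappa(1-\omega^2)\}^{1/2}$. Hence $\max f=r(\omega,\kappa)$.

This expression shows that $r(\cdot,\kappa)$ is concave on $[0,1]$ and equals one at $\omega=1$. Since $r(c,\kappa)<1$, it is nondecreasing on $[0,c]$. Thus $r(\omega,\kappa)\le r(c,\kappa)$. ∎

### 8.3. Proof of Sharpness

We first find a configuration with one column per block that attains equality in Lemma 2. We then realize its instruments as own scores by adding two covariates to each block. Write $r$ and $\Lambda$ for their values at $(c_0,\kappa)$.

Take the matrices $\Sigma_-$ and $\Sigma_+$ from Lemma 3 below. Let $y_-,y_+,x$ be independent bounded random vectors with mean zero and covariance matrices $\Sigma_-,\Sigma_+,\Sigma_-$. They form an orthonormal basis of a subspace $\mathcal E\subset\mathcal H$, on which $N$ acts as $\operatorname{diag}(1,\kappa,1)$. By Lemma 3,

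$$
\langle u,N'u'\rangle=\operatorname{tr}(N'\Sigma_-)\,\langle u,Nu'\rangle\qquad(u,u'\in\mathcal E,\ N'\in\mathfrak N). \tag{10}
$$

With $\omega=c_0$, the maximum in (9) is attained at $\cos\psi=1/\Lambda$. This corresponds to $s^2=(\kappa-1)\pi_+$, where

$$
\pi_+=\frac{\Lambda+1}{\kappa(\Lambda-1)+\Lambda+1}.
$$

Direct calculation gives

$$
\frac{1+c_0}2=\frac{\Lambda^2-1}{\kappa+\Lambda^2-1},\qquad r-\frac12=\frac{(\Lambda-2)(\Lambda+\kappa+1)}{2(\kappa+\Lambda^2-1)}.
$$

So $r\ge1/2$ is equivalent to $\Lambda\ge2$, and this is equivalent to $\pi_+\le(1+c_0)/2$. We may therefore define

$$
v_{1},v_{2}=\sqrt{\pi_+}\;y_++\sqrt{\tfrac{1+c_0}{2}-\pi_+}\;y_-\pm\sqrt{\tfrac{1-c_0}{2}}\;x .
$$

These are unit vectors with

$$
\langle v_1,v_2\rangle=c_0,\qquad \langle v_j,Nv_j\rangle=1+s^2,\qquad \langle Nv_1,v_2\rangle=c_0+s^2.
$$

Since $N$ has only the eigenvalues $1$ and $\kappa$ on $\mathcal E$, the bound on $\|\tilde v_j-v_j\|$ in Lemma 1 is an equality.

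Inside $\mathcal E$, relation (7) with $v=v_1$ defines a circle through $v_1$. Let $\hat a_1(t)$, $0\le t\le1$, be a continuous path on this circle. It starts at the point where $w$ is a positive multiple of $v_2-c_0v_1$, and it ends at $v_1$. Let $\hat a_2(t)$ be its image under the reflection of $\mathcal E$ that changes the sign of $x$. This reflection commutes with $N$ and exchanges $v_1$ and $v_2$. Hence

$$
\nu(t):=\langle\hat a_1(t),v_2\rangle=\langle\hat a_2(t),v_1\rangle .
$$

At $t=0$, equality holds in (8), so $\nu(0)=r$. At $t=1$, we have $\nu(1)=c_0$.

Put $a_j=\hat a_j/\|\hat a_j\|^2$ and $\xi_j=N^{-1}a_j\in\mathcal E$. Every point of the circle satisfies $\langle\hat a_j,v_j\rangle=1$ and $\langle\hat a_j,\tilde v_j\rangle=\|\hat a_j\|^2$. So $v_j-a_j$ is orthogonal to $Nv_j$ and to $N\xi_j$. By (10), it is orthogonal to all of $\mathfrak Nv_j+\mathfrak N\xi_j$.

Apply Lemma 4 to each block, with separate auxiliary variables. Call the resulting columns $D_1$ and $D_2$, and take the linear model

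$$
Y=R^{1/2}(D_1\theta_0+D_2\zeta_0+e),\qquad e\sim N(0,I),
$$

with $e$ independent of the covariates. It satisfies (A1)–(A4). As $\delta\to0$, the auxiliary columns decouple from the others in $J$. Hence, uniformly in $t$,

$$
c\to c_0,\qquad L\to\operatorname{diag}\{\nu(t)^2,0,0\}.
$$

Taking $t=0$ proves (i). If $r>1$, then $\nu(0)^2>1>\nu(1)^2$, and Lemma 5 proves (ii). ∎

**Lemma 3.** *Let $R$ be constant and $\kappa>1$. There are positive semidefinite matrices $\Sigma_-$ and $\Sigma_+$ of trace one, supported on the eigenspaces of $N$ for $1$ and $\kappa$ respectively, such that $\operatorname{tr}(N'\Sigma_+)=\kappa\operatorname{tr}(N'\Sigma_-)$ for all $N'\in\mathfrak N$.*

**Proof of Lemma 3.** By minimality of $\kappa$, the extreme eigenvalues of $N$ are $1$ and $\kappa$. The matrices $\Sigma_+-\kappa\Sigma_-$, with $\Sigma_\pm$ of trace one and supported as stated, form a compact convex set. Suppose this set misses the orthogonal complement of $\mathfrak N$. By separation, some $N'\in\mathfrak N$ satisfies

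$$
\max_{\Sigma_+}\operatorname{tr}(N'\Sigma_+)<\kappa\min_{\Sigma_-}\operatorname{tr}(N'\Sigma_-).
$$

The maximum and the minimum are the right derivatives at $u=0$ of the largest and smallest eigenvalues of $N+uN'$. So $N+uN'$ has condition number below $\kappa$ for small $u>0$, a contradiction. ∎

**Lemma 4.** *Let $R$ be constant and $m\ge2$. Let $v_t$ and $\xi_t$, $0\le t\le1$, be continuous paths in a finite-dimensional space of bounded random vectors. Suppose $a_t=N\xi_t\ne0$ and $v_t-a_t\perp\mathfrak Nv_t+\mathfrak N\xi_t$. For each $\delta>0$, there is a block of three bounded columns, continuous in $t$ and built with new independent auxiliary variables, with the following properties.*

*(a) No nontrivial combination of its $3m$ own instruments is a function of the other variables alone.*

*(b) As $\delta\to0$, uniformly in $t$, the columns tend to $(v_t,b_1,b_2)$, and their projections onto the span of the own instruments tend to $(a_t,b_1',b_2')$. Here $b_k$ and $b_k'$ are fixed vectors multiplied by an auxiliary random sign $\chi_k$, and $\langle b_k',b_k\rangle>0$.*

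**Proof of Lemma 4.** Choose $N'\in\mathfrak N$ that is not a multiple of $N$. The matrix $N^{-1}N'$ is diagonalizable with real eigenvalues that are not all equal. So there are nonzero $f_1,f_2\in\mathbb R^T$ and numbers $\lambda_1\ne\lambda_2$ with $(N'-\lambda_kN)f_k=0$.

Let $\chi_1,\chi_2$ and all entries of $z_0,z_1,z_2\in\mathbb R^T$ be new independent symmetric signs, and put $b_k=\chi_kf_k$. The three columns are

$$
v_t+\delta z_0,\qquad b_1+\delta\xi_t+\delta^2z_1,\qquad b_2+\delta\xi_t+\delta^2z_2 .
$$

If $\sum_kN_kz_k=0$ almost surely with $N_k\in\mathfrak N$, then every $N_k$ vanishes. This proves (a).

For (b), take any sequence with $\delta\to0$ along which $t$ converges. The instrument spaces have dimension $3m$ and lie in one finite-dimensional space. Along a subsequence, they converge to a space $\mathcal S_0$.

Applying $\delta^{-1}(N'-\lambda_kN)$ to the column that contains $b_k$ gives the instrument $(N'-\lambda_kN)(\xi_t+\delta z_k)$. Since $\lambda_1\ne\lambda_2$, the space $\mathcal S_0$ contains $N\xi_t=a_t$. Also, $v_t-a_t$ is orthogonal to every instrument for each $\delta$, by hypothesis and because the auxiliary variables have mean zero. It is therefore orthogonal to $\mathcal S_0$ in the limit, and the projection of $v_t$ onto $\mathcal S_0$ is $a_t$.

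Finally, $\mathcal S_0$ contains $\mathfrak Nb_k$. Each element of $\mathcal S_0$ is the sum of an element of $\mathfrak Nb_k$ and a vector orthogonal to $\chi_k\mathbb R^T$. So the projection of $b_k$ onto $\mathcal S_0$ is its projection $b_k'$ onto $\mathfrak Nb_k$. This is nonzero because $\langle b_k,Nb_k\rangle>0$. The limits do not depend on the subsequence, which proves uniform convergence. ∎

**Lemma 5.** *Consider a family of designs indexed by $(t,\delta)$ that satisfies (A1). Suppose that, for each $\delta>0$, $\mathcal S_1\cap\mathcal S_2=\{0\}$ and the matrices $D$ and $(B_1,B_2)$ are continuous in $t$. Suppose $L\to\operatorname{diag}\{\lambda(t),0,\dots,0\}$ uniformly as $\delta\to0$, where $\lambda\ge0$ is continuous and $\lambda(0)>1>\lambda(1)$.*

*Then, for every sufficiently small $\delta$, there is $t_*<1$ such that $\rho<1$ for $t>t_*$. As $t\downarrow t_*$, the asymptotic variance of a linear combination of $\hat\zeta$ tends to infinity, while its variance under working independence stays bounded.*

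**Proof of Lemma 5.** Fix a small $\delta$. For every $t$, at most one eigenvalue of $L$ has modulus at least $1/2$, and such an eigenvalue is real and positive. The spectral radius is continuous in $t$, exceeds one at $t=0$, and is below one at $t=1$. Let $t_*$ be the last point at which it equals one.

At $t_*$, the number one is an eigenvalue of $L$. By (4), $Ju=0$ for some nonzero $u=(u_1,u_2)$, and $u_2\ne0$ because $J_{11}$ is nonsingular. Since $\mathcal S_1\cap\mathcal S_2=\{0\}$, the matrix $\Omega$ is nonsingular at $t_*$. So (5) gives $u^{\mathrm T}\Sigma^{-1}u\to0$ as $t\downarrow t_*$. By the Cauchy–Schwarz inequality,

$$
u_2^{\mathrm T}\Sigma_{\zeta\zeta}u_2\ge\frac{\|u_2\|^4}{u^{\mathrm T}\Sigma^{-1}u}\to\infty .
$$

The working independence covariance is continuous in $t$ on $[0,1]$, and hence bounded. ∎

The hypotheses on $\mathcal S_1\cap\mathcal S_2$ and on continuity hold in our applications by Lemma 4(a).

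### 8.4. Proof for Spline Models

Part (i) is the case $\kappa=1$ of Section 3.

For (ii), let $U$ be the index vector, and apply splines to $U$ coordinatewise. Suppose that splines $f,f_1,\dots,f_m$ satisfy $R^{-1}f(U)=\sum_\ell M_\ell f_\ell(U)$ almost surely. By continuity, this holds on all of $[0,1]^T$. Changing one coordinate at a time from $0$ to $u$ gives

$$
\{f(u)-f(0)\}R^{-1}=\sum_\ell\{f_\ell(u)-f_\ell(0)\}M_\ell. \tag{11}
$$

With $f=0$, (11) shows that every linear relation among the spline scores involves only constant functions. Such a relation holds identically in the parameters, so (A4) holds for Step 1.

With $f(u)=u$, (11) contradicts $R^{-1}\notin\mathfrak M$. Hence $v_0=R^{-1/2}U$ lies in $\mathcal V_1$ but not in $\mathcal S_1$. Put $w=v_0-\Pi_1v_0\ne0$. Then $E_1w=0$ and $\langle v_0,w\rangle=\|w\|^2$.

Let $z$ be a new independent bounded random vector with mean zero and $\|z\|=1$. Define

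$$
v_t=v_0-\tfrac12w+t\|w\|z,\qquad a_t=v_t,\qquad \xi_t=N^{-1}v_t
$$

for $0\le t\le1$, where $v_0$ on the right always denotes $R^{-1/2}U$. These paths satisfy the hypotheses of Lemma 4. Let the three linear covariates be $R^{1/2}$ times the columns from that lemma. Take the true spline to be the identity function, and take Gaussian errors with correlation $R$.

If $p>1$, set $X_t=U_t\beta_0+X_t^\perp$. Here the coordinates of $X_t^\perp$ in an orthonormal basis of $\beta_0^\perp$ are further independent signs. The instruments belonging to $\beta^{(-1)}$ are then linearly independent and orthogonal to all other columns and instruments. They contribute only zero rows and columns to $L$. Assumptions (A1)–(A4) hold.

Every vector on the path is mapped by $E_1$ to $R^{-1/2}U$. By Lemma 4, as $\delta\to0$ the matrix $L$ converges uniformly to a diagonal matrix with a single nonzero entry,

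$$
\lambda(t)=\frac{\langle v_t,E_1v_t\rangle}{\|v_t\|^2}=\frac{\|R^{-1/2}U\|^2-\frac12\|w\|^2}{\|R^{-1/2}U\|^2-\frac34\|w\|^2+t^2\|w\|^2}.
$$

This is positive, greater than one at $t=0$, and less than one at $t=1$. Taking $t=0$ and $\delta$ small gives $\rho>1$. Lemma 5 gives the variance statement. Its vector $u_2$ involves only $\gamma$, because the index coordinates decouple. ∎

### 8.5. Proof for the Residualized Algorithm

In the new coordinates, the sample averages in Section 8.1 depend polynomially on $\hat P$. Expansion (6) therefore holds with its population matrices evaluated at $P$. We mark these with a prime.

The second block has columns $D_2'=D_2-D_1P=(I-E_1)D_2$. Hence $J_{12}'=0$ and $L'=0$, and Theorem 1(i) applies with $\rho=0$. Solving the triangular system shows that the influence function of $\hat\zeta$ is

$$
(J_{22}')^{-1}\{(I-E_1^*)B_2'\}^{\mathrm T}e,
$$

where $E_1^*$ is the adjoint of $E_1$.

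If $E_1x=sv$ for a unit vector $v\in\mathcal V_1$, then $s=\langle\hat a,x\rangle$ in the notation of Lemma 1. So $\|E_1\|^2\le K$. A bounded projection other than $0$ and $I$ satisfies $\|I-E_1\|=\|E_1\|$; see Szyld [17]. The asymptotic covariance of $\hat\zeta$ is therefore at most $K(J_{22}')^{-1}$.

Lemma 1 also gives $\|\Pi_2'v\|^2\ge\|v\|^2/K$ for every $v$ in the span of $D_2'$. Thus

$$
J_{22}'\succeq K^{-1}E(D_2'^{\mathrm T}D_2')\succeq K^{-1}\{(\Sigma_*)_{\zeta\zeta}\}^{-1}.
$$

The last step holds because the Schur complement $\{(\Sigma_*)_{\zeta\zeta}\}^{-1}$ is the minimum, over all matrices $\tilde P$, of the Gram matrix of $D_2-D_1\tilde P$. This gives the bound $K^2(\Sigma_*)_{\zeta\zeta}$. ∎
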